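# The mode of the overlap of two induced random states: uniqueness and location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho$ and $\tau$ be independent random states on $\mathbb C^d$, induced by environments of dimensions $K$ and $L$ and not both pure. For every $d\geqslant3$ we prove that the density of $\operatorname{Tr}(\rho\tau)$ has exactly one critical point in $(0,1)$. This point is the mode, and it lies strictly below the mean $1/d$. This settles, for all dimensions and environments, a uniqueness problem posed by L. Zhang, which was open even for Hilbert–Schmidt qutrits. When both states have full rank, the distance from mode to mean has exact order $1/(dKL)$, and it is asymptotic to $1/(dKL)$ as $d\to\infty$. The density is not log-concave in general. The proof combines slope and curvature estimates for Dirichlet splines with integration by parts along two flows on the space of spectra.

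## 1 Introduction

Let $\mu_{d,K}$ be the law of the reduced state on $\mathbb C^d$ of a Haar-random unit vector in $\mathbb C^d\otimes\mathbb C^K$ [2]. For independent $\rho\sim\mu_{d,K}$ and $\tau\sim\mu_{d,L}$, consider the overlap
$$X=\operatorname{Tr}(\rho\tau),$$
and let $p$ be its density. By symmetry we take $K\geqslant L$. The mean of $X$ is always $1/d$. Its most likely value is much harder to determine.

Zhang [1] showed that the mean is a mode for qubits. For Hilbert–Schmidt qutrits ($d=K=L=3$), an exact computation in [1] gives $p'(\frac13)<0$, and numerical evaluation suggests a single peak near $0.3233$. The first open problem of [1, Section 7] asks for a proof that the mode is unique, both in this case and for $d\geqslant4$ and other environments.

Given $\tau$, the density of $X$ is a log-concave spline. These splines all have mean $1/d$, but their modes can lie on either side of it and their widths can be arbitrarily small. A mixture of such densities may have several peaks. Nor can the problem be settled by proving that $p$ is log-concave, because this is false (Remark 5.2).

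### 1.1 Main results

1. *Uniqueness* (Theorem 4.2). Let $d\geqslant3$, $K\geqslant L\geqslant1$ and $K\geqslant2$. There is a point $\hat x$ such that $p'>0$ on $(0,\hat x)$ and $p'<0$ on $(\hat x,1)$.

2. *Separation from the mean* (Theorem 4.2). Under the same assumptions,
$$\frac{K-1}{dK-2}\leqslant\hat x<\frac1d .$$

3. *Location* (Theorem 5.1). For $3\leqslant d\leqslant L\leqslant K$, the gap $\frac1d-\hat x$ lies between two absolute positive multiples of $1/(dKL)$. Uniformly in this range,
$$\hat x=\frac1d-\frac{1+O(d^{-1/2})}{dKL}.$$
For two Hilbert–Schmidt states the gap is therefore asymptotic to $d^{-3}$.

The parameters excluded from item 1 are already understood. For $K=L=1$ the density is $(d-1)(1-x)^{d-2}$, and $d=2$ is covered by [1, Theorem 4.2]. Thus the law of $X$ is unimodal for every $d\geqslant2$ and all $K,L$.

### 1.2 Relation to previous work

Means and variances of fidelities and distances between random states are computed in [3, 4, 5]. The spline description of $X$ given $\tau$ is taken from [1] and rests on [6]. To our knowledge, uniqueness of the mode was not known for any $d\geqslant3$ with $K,L\geqslant2$, and in that range the sign of $p'(1/d)$ was known only for $d=K=L=3$.

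Several of our tools are standard. Passing from simplex sections to sums of gamma variables goes back at least to Webb [7]. Changing the shape of one summand and comparing modes is used in [8, 9]. Our curvature estimate starts from the Brascamp–Lieb inequality [10]. Lemma 2.3 is an instance of the loop equations of random matrix theory; see for example [11]. The contour in Proposition 3.3 is Tang's [12], and the last step of Theorem 4.2 is a strict form of multiplicative strong unimodality [13]. The new part of the argument is the choice of two flows whose action on a spline can be computed, and their use together with pointwise spline estimates.

Section 2 sets up these two mechanisms. Section 3 determines the sign of $p'(1/d)$, Section 4 proves uniqueness, and Section 5 locates the mode. Appendix A collects the arithmetic.

## 2 The conditional spline and the two flows

### 2.1 Conditioning on one state

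Unless stated otherwise, $d\geqslant3$ and $2\leqslant L\leqslant K$. Put $N=dK$. Let $a_1,\dots,a_d$ be the eigenvalues of $\tau$, and define
$$b_i=a_i-\tfrac1d,\qquad s^2=\sum_i b_i^2,\qquad P=\sum_i a_i^2=s^2+\tfrac1d,\qquad m=s^{-2}\sum_i b_i^3,$$
$$\delta=s^{-4}\sum_i\Big(b_i^2-mb_i-\frac{s^2}d\Big)^2=s^{-4}\sum_i b_i^4-\frac{m^2}{s^2}-\frac1d .$$
The $\min(d,L)$ nonzero eigenvalues have density proportional to $\prod_{i<j}(a_i-a_j)^2\prod_ia_i^{|d-L|}$ on their simplex [2]. If $L<d$, then $s$ is bounded away from zero. If $L\geqslant d$, then $\tau$ has a bounded density on an affine space of dimension $d^2-1\geqslant8$. In both cases $\mathbb E s^{-7}<\infty$.

Given $\tau$, we have $X=\sum_ia_iw_i$ with $w\sim\operatorname{Dirichlet}(K,\dots,K)$ [1, Lemma 2.1]. Let $f$ be the conditional density, so that $p=\mathbb Ef$. For $x\in(0,1)$ put
$$\epsilon=\tfrac1d-x,\qquad c_i=a_i-x=b_i+\epsilon .$$
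We assume that no $c_i$ vanishes, which holds almost surely for each $x$.

Let $G_1,\dots,G_d$ be independent $\operatorname{Gamma}(K)$ variables, and let $g$ be the density of $Y=\sum_ic_iG_i$. Writing $G_i=\Sigma w_i$, with $\Sigma\sim\operatorname{Gamma}(N)$ independent of $w$, we have $Y=\Sigma(X-x)$. Hence, for $j\leqslant N-2$,
$$f^{(j)}(x)=(N-1)\cdots(N-1-j)\,g^{(j)}(0),\qquad g^{(j)}(0)=\frac1{2\pi}\int_{\mathbb R}(-\mathrm it)^j\phi(\mathrm it)\,dt,\tag{2.1}$$
where $\phi(z)=\prod_i(1-zc_i)^{-K}$.

Put all derivatives on the convolution factor with the largest $|c_i|$. This gives $|f^{(j)}|\leqslant C_{d,K}s^{-j-1}$ for $j\leqslant K-1$, and the same bound holds for the first derivatives of $f^{(j-1)}$ in $a$. Thus $p$ is $C^1$ on $(0,1)$, it is $C^2$ when $K\geqslant3$, and we may differentiate under the expectation.

Write $\mathbb E_x$ for expectation given $\tau$ and $X=x$. Let $g_{i,k}$ be the density of $Y$ when the shape of $G_i$ is changed to $K+k$. Given $Y=0$, the variable $\Sigma$ is $\operatorname{Gamma}(N-1)$ and independent of $w$, and $w$ has its conditional law given $X=x$. Therefore
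$$\mathbb E_xw_i^k=\frac{\Gamma(N-1)\,\Gamma(K+k)}{\Gamma(N-1+k)\,\Gamma(K)}\,\frac{g_{i,k}(0)}{g(0)},\qquad k=-1,1,2.\tag{2.2}$$
Moreover,
$$g_{i,k-1}=g_{i,k}+c_ig_{i,k}',\qquad g_{i,k}^2-g_{i,k-1}g_{i,k+1}=c_i^2\big((g_{i,k+1}')^2-g_{i,k+1}g_{i,k+1}''\big)\geqslant0.\tag{2.3}$$
The first identity is read off from $\phi$. The inequality holds because convolutions of log-concave densities are log-concave.

### 2.2 Slope and curvature of the spline

At a point where $f(x)>0$, define
$$\bar w_i=\mathbb E_xw_i,\quad\vartheta=\frac{f'(x)}{(N-2)f(x)},\quad\omega_i=\bar w_i(1+\vartheta c_i),\quad u=\sum_i\omega_ic_i,\quad V=\sum_i\bar w_ic_i^2 .$$
Also put
$$x_0=\frac{K-1}{N-2},\qquad\kappa=\frac{\sqrt{1-2/d}}{N-1}.$$

**Lemma 2.1.** *Suppose $f(x)>0$.*

*(i) The vector $\omega$ is a probability vector with $x_0\leqslant\omega_i\leqslant\frac K{N-1}$, and*
$$f'=(N-2)\frac uVf,\qquad x_0-x\leqslant u\leqslant\epsilon+\frac1{d(N-1)}.\tag{2.4}$$

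*(ii) If $K\geqslant d$, then $x_0\geqslant\frac1{d+1}$ and*
$$\sum_i\Big(\omega_i-\frac1d\Big)^2\leqslant\kappa^2,\qquad|u-\epsilon|\leqslant\kappa s,\qquad\vartheta\epsilon\geqslant-\frac{2d+1}8\kappa^2.\tag{2.5}$$

*Proof.* (i) Since $\sum\bar w_ic_i=0$, we have $\sum\omega_i=1$ and $u=\vartheta V$. By (2.1)–(2.3),
$$\omega_i=\frac K{N-1}\,\frac{g_{i,1}(0)g_{i,-1}(0)}{g(0)^2}=x_0\,\mathbb E_x[w_i]\,\mathbb E_x[w_i^{-1}].$$
The upper bound on $\omega_i$ follows from (2.3), and the lower bound from Jensen's inequality. These bounds give (2.4), because $u=\sum\omega_ia_i-x$ and $\sum a_i=1$.

(ii) The inequality $x_0\geqslant\frac1{d+1}$ is equivalent to $K\geqslant d-1$. The numbers $\pi_i=K-(N-1)\omega_i$ lie in $[0,1-x_0]$ and sum to $1$. As $\frac1{d+1}\leqslant x_0<\frac13$,
$$\sum\pi_i^2\leqslant1-2x_0(1-x_0)\leqslant1-\frac{2d}{(d+1)^2}\leqslant1-\frac1d .$$
This proves the first bound, since $\omega_i-\frac1d=-(\pi_i-\frac1d)/(N-1)$. The second follows from $u-\epsilon=\sum(\omega_i-\frac1d)b_i$. For the third, Cauchy–Schwarz gives
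$$1+\vartheta\epsilon=\frac1d\sum\frac{\omega_i}{\bar w_i}\geqslant\frac1d\Big(\sum\sqrt{\omega_i}\Big)^2\geqslant1-\sum\big(\sqrt{\omega_i}-d^{-1/2}\big)^2 .$$
Now use $(\sqrt{\omega_i}+d^{-1/2})^2\geqslant4/\sqrt{d(d+1)}\geqslant8/(2d+1)$. ∎

Since $p>0$ on $(0,1)$, formula (2.4) already shows that
$$p'>0\quad\text{on }(0,x_0).\tag{2.6}$$

Next set
$$\zeta=\frac{d\sqrt K\,|\epsilon|}s,\qquad\kappa_d=\frac{d\sqrt{d-2}}{d^2-1}.$$
For $K\geqslant d$ we have $d\sqrt K\kappa\leqslant\kappa_d<0.378$, by (A1).

**Lemma 2.2.** *Let $K\geqslant d$ and $\zeta+\kappa_d\leqslant0.78$. Then $f(x)>0$, $V\geqslant0.68s^2/d$, and*
$$-f''(x)\geqslant0.45\big(1-1.45(\zeta+\kappa_d)^2\big)\frac{(N-2)f(x)}V>0.\tag{2.7}$$
*In particular, $f''(x)<0$ whenever $K\geqslant d$ and $|\epsilon|\leqslant\kappa s$.*

*Proof.* Both $\max b_i$ and $-\min b_i$ are at least $s/\sqrt{d(d-1)}>|\epsilon|$. Hence $f(x)>0$.

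**Step 1: A general curvature bound.** For independent variables $G_i$ with density proportional to $e^{-\psi}$, where $\psi''>0$, the Brascamp–Lieb inequality for marginals [10, Section 4] reads
$$-(\log g)''(0)\geqslant\mathbb E\Big[\Big(\sum_ic_i^2/\psi''(G_i)\Big)^{-1}\Bigm|Y=0\Big].$$
We use it with $\psi(y)=y-(K-1)\log y$. To deal with the endpoint, replace $\psi$ on $(-\infty,\eta]$ by its quadratic Taylor polynomial at $\eta$ and let $\eta\downarrow0$. Since $K\geqslant3$, the densities of $Y$ converge in $C^2$, and Fatou's lemma applies on the right.

Given $Y=0$, the mean of $\Sigma^{-2}$ is $1/((N-2)(N-3))$. Also, (2.2) and (2.3) give $\mathbb E_xw_i^2\leqslant\frac{(K+1)(N-1)}{KN}\bar w_i^2$. Thus (2.1) and Jensen's inequality yield
$$-\frac{f''}f\geqslant\frac A{J}-(N-2)(N-3)\vartheta^2,\qquad J=\sum c_i^2\bar w_i^2,\quad A=\frac{(K-1)KN}{(K+1)(N-1)}.\tag{2.8}$$

**Step 2: The vector $\bar w$ is nearly uniform.** Write $\frac1d-\bar w_i=(\frac1d-\omega_i)+\vartheta\bar w_ic_i$ and use $V\geqslant s^2\min\bar w_i$. This gives
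$$\sum\frac{(1/d-\bar w_i)^2}{\bar w_i}=\sum\frac{(1/d-\omega_i)^2}{\bar w_i}+\frac{2\epsilon u-u^2}V\leqslant\frac{\kappa^2+\epsilon^2/s^2}{\min\bar w_i}.$$
By (A1), $d^2(\kappa^2+\epsilon^2/s^2)\leqslant(\kappa_d^2+\zeta^2)/d\leqslant0.32^2$. The term with the smallest $\bar w_i$ shows that $d\min\bar w_i\geqslant0.68$. The term with the largest then shows that $d\max\bar w_i\leqslant1/0.68$. Consequently
$$V\geqslant\frac{0.68s^2}d,\qquad J\leqslant\frac V{0.68d},\qquad Js^2\leqslant J\sum c_i^2\leqslant\frac{(0.68+0.68^{-1})^2}4V^2\leqslant1.16V^2.$$
The last estimate is Kantorovich's inequality with weights $c_i^2$.

**Step 3: Conclusion.** By (2.5), $\vartheta^2J\leqslant1.16u^2/s^2\leqslant1.16(\zeta+\kappa_d)^2/(d^2K)$. By (A2),
$$dA\geqslant\tfrac23(N-2),\qquad d^2KA\geqslant\tfrac45(N-2)(N-3).$$
Factor $A/J$ out of (2.8) and insert these bounds to obtain (2.7). ∎

### 2.3 Two flows on the space of spectra

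With $\partial_i=\partial/\partial a_i$, define
$$U=\sum_ia_i(a_i-P)\,\partial_i,\qquad W=\sum_ia_i\Big(b_i^2-mb_i-\frac{s^2}d\Big)\partial_i .$$
Both fields are tangent to the simplex and to all its faces. Neither decreases $s$:
$$W\log s=\delta s^2\geqslant0,\qquad0\leqslant U\log s=m+\frac1d-s^2\leqslant\frac d{4(d-1)}.\tag{2.9}$$
The lower bound for $U$ is the inequality $\sum a_i^3\geqslant P^2$. The upper bound follows from the skewness inequality $m\leqslant(d-2)s/\sqrt{d(d-1)}$ [14] by maximizing over $s$.

**Lemma 2.3.** *Let $K\geqslant3$ and put*
$$D_U=d-\tfrac1d-(dL+1)s^2,\qquad D_W=\big(d-\tfrac4d\big)s^2-dm-3\delta s^2-m^2 .$$

*(i) If $F(a)$ is locally Lipschitz on $\{s>0\}$, and $F$ and $UF$ are integrable, then $\mathbb E[UF+D_UF]=0$. The same holds for $W$ and $D_W$.*

*(ii) For each $x$,*
$$Uf=x(P-x)f'+(Nx-K+P-2x)f.\tag{2.10}$$
*At $x=1/d$,*
$$Wf=\frac{s^2}{d^2}f'+\Big((N-1)V-Ks^2+\frac{m+s^2}d\Big)f.\tag{2.11}$$

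*Proof.* (i) Write either field as $\sum q(b_i)\partial_i$, where $q$ is a polynomial whose coefficients depend on $s$ and $m$. For $L\geqslant d$, its divergence with respect to the eigenvalue law is
$$\sum_{i,j}[b_i,b_j]q-\frac1d\sum_iq'(b_i)+\mathcal C+(L-d)\sum_i\frac{q(b_i)}{a_i}.$$
Here $[b_i,b_j]q$ is the divided difference, and $\mathcal C$ comes from differentiating the coefficients along the simplex. The tangential gradients of $s^2$ and $m$ have components $2b_i$ and $(3b_i^2-2mb_i-3s^2/d)/s^2$. For $U$, the four terms are
$$d-d^2s^2,\qquad s^2-\tfrac1d,\qquad-2s^2,\qquad-d(L-d)s^2.$$
For $W$, they are
$$ds^2-dm,\qquad\tfrac{m-2s^2}d,\qquad-3\delta s^2-m^2-\tfrac{m+2s^2}d,\qquad0.$$
Their sums are $D_U$ and $D_W$.

For $L<d$ we work on the face $a_{L+1}=\dots=a_d=0$. Put $\varphi_i=q(b_i)/a_i$, and let $\varphi_0$ be the limiting value at a zero coordinate. The Euclidean divergence on the face is that on the full simplex minus $(d-L)\varphi_0$, and the factor $\prod a_i^{d-L}$ contributes $(d-L)\sum_{i\leqslant L}\varphi_i$. In the formula above, the last term and the off-diagonal terms involving a zero coordinate add up to the same correction. So the divergence is unchanged.

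Tangency eliminates the boundary terms. A cutoff near $s=0$ can be removed because $U\log s$ and $W\log s$ are bounded.

(ii) By (2.1) and (2.2),
$$\sum_i\partial_if=-f',\qquad c_i\,\partial_if=\big((N-1)\bar w_i-K\big)f.$$
Expand the components of $U$ and $W$ in powers of $c_i$, and use $\sum\bar w_i=1$ and $\sum\bar w_ic_i=0$. ∎

## 3 The slope at the mean

In this section $x=1/d$, so that $c_i=b_i$. We write $\ell=f'(1/d)/f(1/d)$.

### 3.1 A formula for one spline

**Lemma 3.1.** *Let $K\geqslant3$, and define $R$, $M$ and $\Lambda$ by*
$$\ell=-d\Big(\frac m{s^2}+R\Big),\qquad(N-1)V=\Big(K-\frac1d-M\Big)s^2,\qquad\Lambda=\frac{m^2}{s^2}+5\delta+M.\tag{3.1}$$
*Then $0\leqslant\Lambda\leqslant3-6/d$. Suppose moreover that*
$$K\geqslant4,\quad\text{or}\quad d=K=3,\quad\text{or}\quad(d,K,L)=(5,3,3).\tag{3.2}$$
*Then $r:=\operatorname{ess\,sup}s|R|$ is at most an absolute constant times $1/K$, and*
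$$r^2<\beta^2\,\frac{d-4/d}{dK-2+2\beta},\qquad\beta=\frac{d-2}{d+1}.\tag{3.3}$$

*Proof.* The quantities $sR$, $M$ and $\Lambda$ are invariant under scaling of $b$, so take $s=1$. Put $\nu=\sum b_i^4$ and $v=\delta+\frac1d=\nu-m^2$.

**Step 1: Partial fractions.** With $\chi(w)=\prod(w-b_i)$, we have
$$\sum\frac{b_i^2}{w-b_i}=w\,\frac{w\chi'-d\chi}\chi,\qquad w\chi'-d\chi=w^{d-2}+mw^{d-3}+(\nu-\tfrac12)w^{d-4}+\cdots.$$
The left side is the Cauchy transform of a probability measure with mean $m$ and variance $v$. Its reciprocal is therefore
$$H(w)=w-m-\frac1{dw}-\sum_{k=1}^{d-2}\frac{v_k}{w-y_k},\qquad v_k\geqslant0,\quad\sum v_k=\delta,$$
where the real numbers $y_k$ are the roots of $w\chi'-d\chi$. Put $y=(\sum y_k^2)^{1/2}$. The displayed coefficients give
$$m^2+y^2=1-2v,\qquad1-\nu=v+y^2.\tag{3.4}$$

**Step 2: Two exact identities.** Write $[F]=(2\pi g(0))^{-1}\int F(\mathrm it)\phi(\mathrm it)\,dt$. Then $\ell=-(N-2)[z]$. By (2.2), $T:=(N-1)V=[\phi'/(z\phi)]$.

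We have $H(1/z)\phi'(z)=K\phi(z)$, and integration by parts gives $[F\phi'/\phi]=-[F']$. It follows that
$$K=T+\frac1d+\sum v_kM_k,\qquad\Big(K-\frac2d\Big)[z]=m+\sum v_kR_k,$$
where
$$M_k=\big[(1-zy_k)^{-2}\big]=1+y_kR_k,\qquad R_k=\Big[\frac{z(2-zy_k)}{(1-zy_k)^2}\Big].$$
Thus $M=\sum v_kM_k$ and $R=\sum v_kR_k$. Each $M_k$ is a ratio of two probability densities at zero. Hence $M\geqslant0$ and $T\leqslant K-\frac1d$.

**Step 3: A Fourier estimate.** Convexity of $t\mapsto t^{-1}\log(1+t)$ gives $|\phi(\mathrm it)|\leqslant\Phi(t):=(1+\nu t^2)^{-K/(2\nu)}$. Another integration by parts gives
$$2\pi g(0)T=\int\frac{1-\operatorname{Re}\phi(\mathrm it)}{t^2}\,dt\geqslant\int\frac{1-\Phi(t)}{t^2}\,dt=(K-\nu)(K-3\nu)\int t^2\Phi(t)\,dt.$$
The last equality is a beta-integral identity, valid because $K>3\nu$.

Now $R_k-2[z]=[y_kz^2(3-2zy_k)/(1-zy_k)^2]$, and the function in brackets has modulus at most $3yt^2$ at $z=\mathrm it$. Hence
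$$|R_k|\leqslant\bar R:=2\big|[z]\big|+\frac{3y(K-1/d)}{(K-\nu)(K-3\nu)}.$$
Step 2 gives $(K-\frac2d)|[z]|\leqslant|m|+\delta\bar R$. Solving for $\bar R$, we obtain
$$|R_k|\leqslant\frac{2|m|+\gamma y}{K-2v},\qquad\gamma=\frac{3(K-1/d)(K-2/d)}{(K-\nu)(K-3\nu)}\leqslant\bar\gamma:=\frac{3K^2}{(K-1+v)(K-3+3v)}.\tag{3.5}$$

**Step 4: The bound on $\Lambda$.** We have $\delta/(K-2v)\leqslant\frac14$ and $\delta\gamma/(K-2v)\leqslant\frac94$. Therefore
$$M-\delta=\sum v_ky_kR_k\leqslant\tfrac12|m|y+\tfrac94y^2\leqslant2m^2+3y^2 .$$
By (3.4), $m^2+6\delta=3-\frac6d-2m^2-3y^2$. Adding these gives $\Lambda\leqslant3-\frac6d$.

**Step 5: The bound on $r$.** Let $K\geqslant4$. Then $\gamma\leqslant16$, so $r=O(1/K)$. Write $\delta=\frac t2(1-\frac2d)$ with $t\in[0,1]$. Then $1-2v=(1-t)(1-\frac2d)$ and $v\geqslant t/2$. By (3.4), (3.5) and Cauchy–Schwarz,
$$KR^2\leqslant\delta^2(1-2v)\frac{K(4+\bar\gamma^2)}{(K-2v)^2}.$$
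The last fraction decreases in $K$. Set $K=4$ in it and use $(3+v)(4-2v)\geqslant\frac{21}2$. With (A3), this gives
$$KR^2\leqslant\Big(1-\frac2d\Big)^3t^2(1-t)\Big(\frac49+\frac{4096}{49(2+3t)^2}\Big)\leqslant0.93\Big(1-\frac2d\Big)^3.$$
On the other hand, $K$ times the right side of (3.3) is at least
$$\Big(1-\frac2d\Big)^3\frac{d(d+2)}{(d+1)^2}\geqslant\frac{15}{16}\Big(1-\frac2d\Big)^3.$$

If $d=K=3$, then $\nu=\frac12$, $y=|m|$, $\delta=\frac16-m^2$ and $\gamma<5$. Thus $|R|\leqslant\frac72|m|(\frac16-m^2)\leqslant0.092$, while the right side of (3.3) is $\frac1{72}$.

If $(d,K,L)=(5,3,3)$, the smallest $b_i$ occurs twice, so $b_{\max}^2+2b_{\min}^2\leqslant1$. Since $v$ is a variance, $v\leqslant\frac14(b_{\max}-b_{\min})^2\leqslant\frac38$. Using $K-\nu\geqslant2+v$ and $K-3\nu=3(v+y^2)\geqslant6y\sqrt v$, we get
$$|R|\leqslant\frac{v-1/5}{3-2v}\Big(2\sqrt{1-2v}+\frac{3.64}{\sqrt v\,(2+v)}\Big).$$
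Both resulting terms increase on $[\frac15,\frac38]$, so $r\leqslant0.273$. The right side of (3.3) is $0.075>0.273^2$. ∎

### 3.2 Averaging over the spectrum

The next statement allows a cutoff in $s$. In Section 4 this will give monotonicity on the whole interval $[\frac1d,1)$.

**Proposition 3.2.** *Assume (3.2). If $s_0\geqslant0$ and $\Pr\{s>s_0\}>0$, then $\mathbb E[f'(1/d);\,s>s_0]<0$.*

*Proof.* Let $\langle\cdot\rangle$ be expectation under the probability measure proportional to $f(1/d)\mathbf 1_{\{s>s_0\}}\,d\mu_{d,L}$. Put $Z=\langle s^{-2}\rangle^{1/2}$. From (2.9)–(2.11) and (3.1),
$$s^{-2}\big(W\log(f/s^2)+D_W\big)=\ell+d-\tfrac4d-\Lambda+\big(d-\tfrac1d\big)R,$$
$$s^{-2}\big(U\log(f/s^2)+D_U\big)=\tfrac3d\ell+\big(d-\tfrac4d\big)s^{-2}-(dL-2)+2R.$$
Apply Lemma 2.3(i) to $F=h(s)f/s^2$, where $h\geqslant0$ is Lipschitz and nondecreasing. The terms containing $h'$ are nonnegative by (2.9). Drop them and let $h\uparrow\mathbf 1_{\{s>s_0\}}$ to obtain
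$$-\langle\ell\rangle\geqslant d-\tfrac4d-\langle\Lambda\rangle+\big(d-\tfrac1d\big)\langle R\rangle,\tag{3.6}$$
$$\big(d-\tfrac4d\big)Z^2\leqslant dL-2-2\langle R\rangle-\tfrac3d\langle\ell\rangle.\tag{3.7}$$
For $s_0=0$ we may take $h=1$, and both are equalities.

Suppose that $\langle\ell\rangle\geqslant0$. Since $|\langle R\rangle|\leqslant rZ$ and $\Lambda\leqslant3-\frac6d$, inequality (3.6) gives $rZ\geqslant\beta$. Then (3.7) and $L\leqslant K$ give
$$d-\frac4d\leqslant\frac{dK-2}{Z^2}+\frac{2r}Z\leqslant\frac{r^2}{\beta^2}(dK-2+2\beta).$$
This contradicts (3.3). ∎

### 3.3 Small environments

**Proposition 3.3.** *For all $d\geqslant3$ and $2\leqslant L\leqslant K$, we have $p'(1/d)<0$.*

*Proof.* By Proposition 3.2 we may assume that (3.2) fails. Then either $d\geqslant2L$, or $d\in\{3,4\}$ and $L=d-1$.

**Step 1: A sign criterion.** We claim that
$$\sum_i\arctan(tb_i)<0\ \text{ for all }t>0\quad\Longrightarrow\quad f'(1/d)<0.\tag{3.8}$$
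On the upper half-plane put $\Psi(z)=\sum\log(1-zb_i)$, so that $\phi=e^{-K\Psi}$. For $z=\xi+\mathrm it$,
$$\partial_\xi\operatorname{Im}\Psi=\operatorname{Im}\Psi'=-t\sum b_i^2|1-zb_i|^{-2}<0 .$$
By hypothesis $\operatorname{Im}\Psi>0$ at $\xi=0$, and its limit as $\xi\to+\infty$ is negative. So it has a unique zero $\xi(t)>0$.

The curve $z(t)=\xi(t)+\mathrm it$ starts at $0$, because $\Psi=-s^2z^2/2+O(z^3)$. The real function $\Psi(z(t))$ has derivative $1/\operatorname{Im}(1/\Psi')>0$. Since $\phi=O(|z|^{-N})$, we may move the contour in (2.1) to this curve and its conjugate. This gives
$$g'(0)=-\frac1\pi\int_0^\infty e^{-K\Psi}\,d(\xi t)=-\frac K\pi\int_0^\infty\xi t\,e^{-K\Psi}\,d\Psi<0 .$$

**Step 2: The case $d\geqslant2L$.** Fix $t>0$ and put $\alpha=t/d$. Of the numbers $tb_i$, exactly $d-L$ equal $-\alpha$. The other $L$ exceed $-\alpha$ and have mean $\bar\alpha=(d-L)\alpha/L\geqslant\alpha$. The tangent to $\arctan$ at $\bar\alpha$ lies above its graph on $[-\bar\alpha,\infty)$ and touches it only at $\bar\alpha$. Hence, almost surely,
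$$\sum\arctan(tb_i)<L\arctan\bar\alpha-(d-L)\arctan\alpha\leqslant0,$$
and (3.8) applies.

**Step 3: The case $L=d-1$, $d\leqslant4$.** The ordered eigenvalues $0=\lambda_1<\dots<\lambda_d$ of the unnormalized Wishart matrix have density proportional to
$$\prod_{i<j}(\lambda_j-\lambda_i)^2\prod_{i\geqslant2}\lambda_i^{-1}e^{-\lambda_i}.$$
Let $\sigma(\lambda)$ be the slope, at its mean, of the density of $\sum\lambda_iw_i$. This function is homogeneous of degree $-2$, and the trace is independent of the normalized spectrum. So $\mathbb E\sigma$ is a positive multiple of $p'(1/d)$.

The involution $\lambda_i^*=\lambda_d-\lambda_{d+1-i}$ preserves Lebesgue measure and the Vandermonde factor, and it changes the sign of $\sigma$. Suppose that the top gap of $\lambda$ exceeds its bottom gap. Then $\lambda_i^*\geqslant\lambda_i$ for every $i$, strictly for $i=2$. So $\lambda$ has the larger density.

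In this case the elementary symmetric polynomial $e_3(b)$ is positive. Indeed, it equals $b_1b_2b_3$ for $d=3$ and $(b_1+b_2)(b_1+b_3)(b_1+b_4)$ for $d=4$. Since $\operatorname{Im}\prod(1+\mathrm itb_i)=-t^3e_3(b)$, the continuous argument $\sum\arctan(tb_i)$ stays in $(-\pi,0)$. By (3.8), $\sigma(\lambda)<0$. Pairing $\lambda$ with $\lambda^*$ now gives $\mathbb E\sigma<0$. ∎

## 4 Uniqueness of the mode

### 4.1 States of full rank

**Proposition 4.1.** *Let $3\leqslant d\leqslant L\leqslant K$. Then $p'<0$ on $[\frac1d,1)$, and $p''<0$ at every zero of $p'$ in $[x_0,\frac1d)$.*

*Proof.* **Step 1: To the right of the mean.** Let $x\geqslant\frac1d$ and $s_0=|\epsilon|/\kappa$. If $s<s_0$ and $f(x)>0$, then $u<0$ by (2.5), so $f'(x)<0$. If $s>s_0$, then $f$ is concave on $[\frac1d,x]$ by Lemma 2.2, so $f'(x)\leqslant f'(\frac1d)$. Hence
$$p'(x)\leqslant\mathbb E[f'(x);\,s<s_0]+\mathbb E[f'(\tfrac1d);\,s>s_0].$$
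If $\Pr\{s>s_0\}>0$, the first term is nonpositive and the second is negative by Proposition 3.2. Otherwise the second vanishes and the first is negative, since $p(x)>0$.

**Step 2: An identity to the left of the mean.** From now on $x_0\leqslant x<\frac1d$. Then $P-x=s^2+\epsilon>0$ and $0<N\epsilon<1$. Differentiating (2.10) in $x$ gives
$$(U+D_U)\frac{f'}{P-x}=xf''+\frac{(N-2)f+Df'}{P-x},\tag{4.1}$$
where
$$D=B-(dL-1)(P-x),\qquad B=d-3x-d(K-L)\epsilon-\frac{UP}{P-x}.$$
By (2.9), $0\leqslant UP/(P-x)\leqslant d/(2(d-1))$. Since $\frac1{d+1}\leqslant x<\frac1d$, it follows that
$$0<B\leqslant d-\frac2d,\qquad D\geqslant d-\frac3d-\frac d{2(d-1)}-N\epsilon-Ns^2.\tag{4.2}$$
We distinguish two ranges of $N\epsilon$, separated by
$$E_d=\frac{(2d+1)(d-2)}{8d^2}.$$

**Step 3: The range $N\epsilon\geqslant E_d$.** Take expectations in (4.1). By Lemma 2.3(i),
$$-xp''(x)+(dL-1)p'(x)=(N-2)\,\mathbb E\Big[\frac{(1+B\vartheta)f}{P-x}\Big].$$
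Now use (2.5), (4.2) and $N/(N-1)^2<1/(d^2-2)$:
$$B\vartheta\geqslant-\frac{d^2-2}d\cdot\frac{(2d+1)\kappa^2}{8\epsilon}>-\frac{E_d}{N\epsilon}\geqslant-1 .$$
The expectation is therefore positive, and $p'(x)=0$ forces $p''(x)<0$.

**Step 4: The range $N\epsilon\leqslant E_d$.** Here we prove $p''(x)<0$ outright. Wide splines are concave at $x$, and (4.1) will remove the second derivative of the narrow ones. Put
$$S=s\sqrt K,\qquad S_1=\min\big\{\tfrac52E_d,\tfrac12\big\},\qquad h=\min\{1,(S_1/S)^{d-1}\},\qquad\tilde h=h\,\mathbf 1_{\{f'>0\}}.$$
Apply Lemma 2.3(i) to the locally Lipschitz function $F=h\max(f',0)/(P-x)$. By (4.1),
$$-xp''(x)=\mathbb E\Big[\frac Q{P-x}\Big],$$
where
$$Q=(1-\tilde h)\,x(P-x)(-f'')+\tilde h\,\big((N-2)f+(D+U\log h)f'\big).$$
Outside the support of $f$ we have $Q=0$. It suffices to show that $Q>0$ wherever $f(x)>0$.

By (2.9), $U\log h\geqslant-d/4$. Thus (4.2) and (A4) give
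$$D+U\log h\geqslant d\big(\tfrac94S_1^2-S^2\big).\tag{4.3}$$
Also $\zeta=N\epsilon/S$. By (A5), Lemma 2.2 applies whenever $S\geqslant S_1$. There are three cases.

- *Suppose $f'\leqslant0$.* Then $u\leqslant0$, so $\epsilon\leqslant\kappa s$ by (2.5). Lemma 2.2 gives $f''<0$. Since $\tilde h=0$, we have $Q>0$.

- *Suppose $f'>0$ and $S\leqslant\frac32S_1$.* The second term of $Q$ is positive by (4.3). The first vanishes for $S\leqslant S_1$, and it is positive otherwise by Lemma 2.2.

- *Suppose $f'>0$ and $S>\frac32S_1$.* Then $\zeta+\kappa_d\leqslant\frac23(0.78-\kappa_d)+\kappa_d\leqslant0.646$. By (2.4) and (A6), $0<Nu\leqslant\frac12$ and $xd\geqslant0.96$. Since $(N-2)f/V=f'/u\geqslant2Nf'$, Lemma 2.2 gives
$$x(P-x)(-f'')\geqslant\frac{0.96s^2}d\cdot0.177\cdot2Nf'>\frac{S^2f'}3,\qquad(N-2)f\geqslant1.36\,S^2f'.$$
Put $t=9S_1^2/(4S^2)\in(0,1)$, so that $h\leqslant(\frac23)^{d-1}t$. By (4.3),
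$$\frac Q{S^2f'}>\frac13-dh(1-t)\geqslant\frac13-\frac d4\Big(\frac23\Big)^{d-1}\geqslant0 .$$

This completes the proof. ∎

### 4.2 Arbitrary environments

**Theorem 4.2.** *Let $d\geqslant3$, $K\geqslant L\geqslant1$ and $K\geqslant2$. The density $p$ of $\operatorname{Tr}(\rho\tau)$ is $C^1$ on $(0,1)$. There is a point $\hat x$ with*
$$p'>0\ \text{ on }(0,\hat x),\qquad p'<0\ \text{ on }(\hat x,1),\qquad\frac{K-1}{dK-2}\leqslant\hat x<\frac1d .$$

*Proof.* If $L=1$, then $X\sim\operatorname{Beta}(K,(d-1)K)$ and $\hat x=x_0$. If $L\geqslant d$, the assertion follows from (2.6) and Proposition 4.1, because $p'$ cannot have two consecutive zeros at which $p''<0$.

Let $2\leqslant L<d$. The nonzero spectrum of $\tau$ is distributed as the spectrum under $\mu_{L,d}$. By the aggregation property of the Dirichlet law, $X$ is the product of two independent variables. One is $\operatorname{Beta}(LK,n)$ with $n=(d-L)K\geqslant2$. The other is the overlap of independent states from $\mu_{L,K}$ and $\mu_{L,d}$. Call its density $q$.

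These two states have full rank. So there is a point $t_0$ with $q'>0$ on $(0,t_0)$ and $q'<0$ on $(t_0,1)$. For $L\geqslant3$ this is the case just proved. For $L=2$ it holds with $t_0=\frac12$, by the formula [1, Corollary 4.3]
$$q(t)\propto\int_{|2t-1|}^1a(1-a^2)^{K-2}\Big(1-\frac{(2t-1)^2}{a^2}\Big)^{d-1}da .$$
In both cases $q$ is Lipschitz and $q(1)=0$. Differentiating the density of the product gives, with a constant $C>0$,
$$p'(x)=Cx^{LK-2}\int_0^1q'(t)\,t^{2-N}(t-x)_+^{n-1}\,dt .$$
This is negative for $x\geqslant t_0$. For $x<t_0$, divide the integral by $(t_0-x)^{n-1}$. The ratio $(t-x)_+/(t_0-x)$ is nonincreasing in $x$ when $t<t_0$, and strictly increasing when $t>t_0$. The divided integral is therefore strictly decreasing in $x$.

Thus $p'$ has at most one zero. By (2.6) and Proposition 3.3, it has one in $[x_0,\frac1d)$. ∎

## 5 The location of the mode

**Theorem 5.1.** *There is an absolute constant $C$ such that, for all $3\leqslant d\leqslant L\leqslant K$,*
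$$\frac1C\leqslant dKL\Big(\frac1d-\hat x\Big)\leqslant C,\qquad\Big|dKL\Big(\frac1d-\hat x\Big)-1\Big|\leqslant\frac C{\sqrt d}.$$

*Proof.* Only finitely many triples have $K$ below a given bound, and Theorem 4.2 covers them. So let $K$ be large. All implied constants below are absolute. We use $\langle\cdot\rangle$ and $Z$ from the proof of Proposition 3.2 with $s_0=0$. In particular $\langle\ell\rangle=p'(\frac1d)/p(\frac1d)$.

**Step 1: The first derivative.** Now (3.6) and (3.7) are equalities. With $0\leqslant\Lambda\leqslant3-\frac6d$, they give
$$\frac{(d-1)(d-2)}{d^2}-rZ\leqslant-\frac{\langle\ell\rangle}d\leqslant1+rZ,\qquad\Big|\Big(d-\frac4d\Big)Z^2-dL\Big|\leqslant2+5rZ .$$
Since $r=O(1/K)$, we get $Z=O(\sqrt L)$ and $rZ=O(K^{-1/2})$. Hence both $-\langle\ell\rangle/d$ and $Z^2/L$ lie between absolute positive constants, and both equal $1+O(d^{-1/2})$.

**Step 2: One more moment.** Lemma 2.3, applied with $U$ to $F=f(\frac1d)/s^3$, gives
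$$\Big(d-\frac5d\Big)\langle s^{-3}\rangle=(dL-3)\langle s^{-1}\rangle+\Big\langle\frac{4m}{s^3}+\frac Rs\Big\rangle\leqslant dLZ+5Z^2 .$$
Thus $\langle s^{-3}\rangle=O(L^{3/2})$.

**Step 3: The second derivative.** For every $x$ we have $|\phi(\mathrm it)|\leqslant(1+t^2s^2)^{-K/2}$. At $x=\frac1d$, Taylor expansion of $\log\phi$ gives
$$\Big|\phi\Big(\frac{\mathrm it}{s\sqrt K}\Big)-e^{-t^2/2}\Big|\leqslant\frac{|t|^3}{3\sqrt K}\Big(1+\frac{t^2}K\Big)^{-K/2}.\tag{5.1}$$
Insert these bounds in (2.1). Uniformly in $\tau$,
$$-f''(\tfrac1d)=\big(1+O(K^{-1/2})\big)\frac{dN}{s^2}f(\tfrac1d),\qquad\sup|f'''|=O\Big(\frac{(dN)^{3/2}}{s^3}f(\tfrac1d)\Big).$$
Average over $\tau$ and use Step 2. For $\epsilon=O(1/(NL))$ we obtain
$$-p''\big(\tfrac1d-\epsilon\big)=dNZ^2\,p(\tfrac1d)\big(1+O(K^{-1/2})\big).$$
Integrating this in $\epsilon$ shows that $p'$ vanishes at
$$\epsilon=\frac{-\langle\ell\rangle}{dNZ^2}\big(1+O(K^{-1/2})\big).$$
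By uniqueness, this value is $\frac1d-\hat x$. Step 1 now gives both assertions. ∎

**Remark 5.2.** For $K=L=d$ large, $p$ is not log-concave. By the Marchenko–Pastur law, $ds^2\to1$ in probability. So (5.1) gives $d^2(X-\frac1d)\Rightarrow\mathcal N(0,1)$, and for large $d$,
$$\Pr\{X>\tfrac1d+12d^{-2}\}\leqslant e^{-72}\Pr\{X>\tfrac1d\}.$$
If $p$ were log-concave, its survival function would be too, and hence $\Pr\{X>\frac14\}\leqslant e^{-3d^2/2+6d}$. But $X$ stochastically dominates a product of two independent $\operatorname{Beta}(d,d^2-d)$ variables, because $\max a_i\geqslant\tau_{11}$. Thus $\Pr\{X>\frac14\}\geqslant4^{-d^2}$. This is a contradiction, since $\log4<\frac32$.

## 6 Concluding remarks

The two flows play different roles. The field $U$ is quadratic in the eigenvalues, so it acts on a spline as a first-order differential operator in $x$. This controls the narrow splines, whose curvature can have the wrong sign. The field $W$ has a divergence that does not involve $L$, and it converts positivity of $\tau$ into a negative slope at the mean.

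Two questions remain.

- **The median.** Does it lie strictly between $\hat x$ and $1/d$ for all $d\geqslant3$ and $K,L\geqslant2$?
- **Other ensembles.** We used the complex Dirichlet and eigenvalue laws throughout. Uniqueness of the mode for real induced states and for the Bures ensemble is not covered here.

## Appendix A. Elementary inequalities

Throughout, $d\geqslant3$.

**(A1)** We have $\kappa_3=0.375$, $\kappa_4=0.3771\ldots$, $\kappa_5=0.3608\ldots$, and $\kappa_d\leqslant\sqrt d/(d+1)$ for all $d$. Hence $\kappa_d<0.378$. The quantity $d\sqrt K\kappa$ decreases in $K$ and equals $\kappa_d$ at $K=d$.

If $\zeta+\kappa_d\leqslant0.78$, then $\zeta^2+\kappa_d^2\leqslant0.306$ for $d\leqslant5$, and $\zeta^2+\kappa_d^2\leqslant0.78^2$ for $d\geqslant6$. In both cases $\zeta^2+\kappa_d^2\leqslant0.32^2d$.

**(A2)** For $K\geqslant d$ we have $N\leqslant K^2$. Therefore
$$\frac{dA}{N-2}\geqslant\frac{K-1}{K+1}\Big(1+\frac3{K^2}\Big)\geqslant\frac23,\qquad\frac{d^2KA}{(N-2)(N-3)}\geqslant\frac{K-1}{K+1}\Big(1+\frac6{K^2}\Big)\geqslant\frac45 .$$
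The final inequalities reduce to $(K-3)(K^2-2K+3)\geqslant0$ and $(K-3)^3+3(K-1)\geqslant0$.

**(A3)** On $[0,1]$ we have $t^2(1-t)\leqslant\frac4{27}$. The function $t^2(1-t)/(2+3t)^2$ is largest at $t=\sqrt{7/3}-1$, where it is less than $\frac1{97}$. Finally, $\frac{16}{243}+\frac{4096}{49\cdot97}<0.93$.

**(A4)** The number $B_d=\frac{3d}4-\frac3d-\frac d{2(d-1)}-E_d$ is at least $\frac94dS_1^2$. For $d\leqslant6$ this follows from the table.

| $d$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $E_d$ | $7/72$ | $9/64$ | $33/200$ | $13/72$ |
| lower bound for $B_d$ | 0.402 | 1.44 | 2.36 | 3.21 |
| upper bound for $\frac94dS_1^2$ | 0.399 | 1.12 | 1.92 | 2.76 |

For $d\geqslant7$, use $E_d<\frac14$ to get $B_d/d\geqslant\frac34-\frac3{49}-\frac1{12}-\frac1{28}>\frac9{16}\geqslant\frac94S_1^2$.

**(A5)** We have $E_d/S_1+\kappa_d\leqslant0.78$. For $d\leqslant8$ this follows from $E_d/S_1=0.4$ and (A1). For $d\geqslant9$, the sum equals $2E_d+\kappa_d\leqslant\frac12-\frac3{4d}+d^{-1/2}\leqslant\frac34$.

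**(A6)** We have $E_d+\frac d{d^2-1}\leqslant\frac12$ and $E_d/d\leqslant0.04$. For $d\leqslant6$ use the table, and for $d\geqslant7$ use $E_d<\frac14$.
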